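# Learning Sparse Hidden Markov Models from Non-sequence Data with an Unknown Time Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshots of cells, patients or galaxies rarely come with the time for which each individual has been evolving. Huang and Schneider proved that a hidden Markov model can be learned from such data if the missing times are geometric. In most applications, however, the distribution of the times is as unknown as the times themselves.

We show that sparse continuous-time models can be learned under an arbitrary, unknown, bounded time distribution. Our algorithm recovers the emission means, the transition graph and all transition rates in polynomial time and from polynomially many samples, down to an error that is exponentially small in the diameter of the graph. No genericity is assumed. The guarantee holds for every reversible chain with rates bounded above and below, and for irreversible chains up to the sharp aliasing limit. Counterexamples show that a residual error is unavoidable and that the restrictions on rates and times cannot be dropped.

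## 1 Introduction

When measurement destroys an individual, or when evolution is too slow to follow, a dynamic model has to be learned from isolated snapshots. Huang and Schneider [1] gave the first formal guarantee for this problem. Their data are many sets of snapshots, each set having its own unknown initial distribution and each snapshot its own unknown time. Tensor decomposition [2] recovers the transition matrix averaged over the missing time, denoted by $T$. As they note, this step works for any time distribution. To pass from $T$ to the dynamics, they assume that the times are geometric.

That assumption cannot be checked directly, since no time is ever observed. If it is wrong, inverting it can create transitions that do not exist. The question is therefore whether one matrix $T$ can reveal the dynamics when the time distribution is unknown.

Earlier answers use the fact that $T$ shares its eigenvectors with the dynamics. Hansen et al. [3] used this for scalar diffusions. For finite chains, Barsotti et al. [4] assume a known zero pattern in which only one transition matrix commutes with $T$, and leave unknown patterns open. Later work selects the pattern under similar identifiability conditions [5], or searches for a sparse commuting matrix [6, 7]. For Hamiltonians evolving for one unknown time, Cedillo Vayson de Pradenne et al. [8] recently obtained polynomial guarantees for random and smoothed instances. Commutation alone cannot give a worst-case guarantee. If a system has two independent parts, changing their relative speed changes neither its graph nor its eigenvectors.

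In this work we prove that *the size of the state space can replace knowledge of the time distribution*. Under the conditions of Section 2, every sparse chain on $k$ states is determined by $T$ to within $O(k^{-c})$, and its graph is determined exactly once $k$ is large. The recovery is stable and takes polynomial time. We know of no earlier worst-case result of this kind, even with the graph given and computation unlimited. Gotovos et al. [9] also found that size helps, by a different mechanism: they add many independent coordinates that date each sample. We assume no such structure.

The proof shows that two sparse explanations of the same data nearly satisfy a polynomial equation of bounded degree, and that positivity of the time distributions forces this equation to be linear. The first step is in the spirit of the Burchnall–Chaundy theorem on commuting operators [10]. It uses the exponential weights of Combes and Thomas [11], an auxiliary polynomial in the manner of Siegel, and Sadullaev's idea that growth bounds for polynomials detect algebraic curves [12]. The second step uses the classical ridge property of moment generating functions [13].

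Section 2 gives preliminaries. Section 3 presents the algorithm and its guarantees, Section 4 gives counterexamples, and Section 5 concludes. Proofs are in the appendices.

## 2 Clocks, Sparse Matrices and Tensor Decomposition

We write $\|\cdot\|$ for the Euclidean or operator norm, $M_i$ for the $i$-th column of $M$, and $\mathbf e_i$ for the $i$-th basis vector. Fix constants $\Lambda\ge1$, $0<p\le1$, $b\ge1$ and $\omega\ge0$ with

$$b\,\omega<\pi .$$

In the main text, $C$ and $c$ denote positive numbers that depend only on these four constants.

Speeding up a chain and shortening all times leaves the data unchanged, so we take the mean time as our unit. A **clock** is any probability distribution on $[0,b]$ with mean one. Its **transform** is the entire function $g(\lambda):=\mathbb E[e^{\tau\lambda}]$, where $\tau$ is drawn from the clock.

We call $H\in\mathbb R^{k\times k}$ **admissible** if it satisfies the following.

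**Condition 1.** *$\|H\|\le\Lambda$, every off-diagonal entry of $H$ is either zero or at least $p$, and $\|H-H^\top\|\le2\omega$.*

The graph of $H$ has an edge $j\to i$ when $i\ne j$ and $H_{ij}>0$. Its in-degrees and out-degrees are at most $D:=(\Lambda/p)^2$. Its **diameter** $R$ is the largest finite directed distance. If the graph is strongly connected, then $R\ge\log k/\log(D+1)$.

We use tensor decomposition through the following known guarantee, which combines Theorem 5.1 of [2] with the whitening analysis in Appendix D of [1].

**Fact 1.** *Let $M_d=\sum_{i=1}^k w_i\boldsymbol\mu_i^{\otimes d}$ for $d=2,3$, where $\mathbf w$ is a positive probability vector and the $\boldsymbol\mu_i$ are linearly independent. Given $M_2$ and $M_3$ to error $\xi\le1/\Gamma$, a randomized polynomial-time algorithm returns the pairs $(w_i,\boldsymbol\mu_i)$ in some order, to error $\Gamma\xi$, with probability at least $1-\eta$. Here $\Gamma$ is polynomial in $k$, $1/\min_i w_i$, and the norms of $[\boldsymbol\mu_1\cdots\boldsymbol\mu_k]$ and its pseudoinverse.*

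## 3 Learning with an Unknown Time Distribution

We first recover a Markov chain from its expected transition matrix, and then learn hidden Markov models from samples.

### 3.1 First-order Markov Models

Let $Q$ generate an irreducible continuous-time chain on $k$ states. The entry $Q_{ij}$ is the rate from $j$ to $i$, so $\mathbf 1^\top Q=\mathbf 0^\top$. Let $\boldsymbol\pi$ be the stationary distribution. The expected transition matrix is $T:=\mathbb E[e^{\tau Q}]=g(Q)$. Define

$$\Delta:=\mathsf{diag}(\boldsymbol\pi)^{1/2},\qquad H:=\Delta^{-1}Q\Delta,\qquad A:=\Delta^{-1}T\Delta=g(H).$$

We assume that $H$ is admissible. The three parts of Condition 1 then have simple interpretations.

- The first holds if all exit rates are at most $\Lambda/2$.
- The second holds if the nonzero rates of the chain and of its time reversal are at least $p$, because $H_{ij}$ is the geometric mean of two such rates.
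- The third limits circulation. Every reversible chain satisfies it with $\omega=0$, whatever $b$ is. Any chain satisfies it with $\omega$ equal to its largest exit rate.

As a running example, take a ladder with two rails of $R$ states each. Let $L_R$ generate the unit-rate walk on a path of $R$ states, and let

$$Q_a:=L_R\otimes I+a\,I\otimes L_2,$$

so that $a$ is the rate along the rungs. All the $Q_a$ have the same graph and eigenvectors. In fact a small change of $a$ can be hidden exactly by a change of clock. But the eigenvalues of $L_R$ fill $[-4,0]$ as $R$ grows, so $T$ nearly determines $g$ on that interval. Analyticity then constrains $g$ elsewhere, leaving little room to change $a$.

This illustration relies on a known product structure. Our main theorem reaches the same conclusion with no such knowledge.

**Theorem 1.** *Let $H$ and $\widetilde H$ be admissible matrices of the same size, let $R$ be the diameter of $H$, and let $g$ and $\tilde g$ be clock transforms. Then*

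$$\|H-\widetilde H\|\le C\left(\|g(H)-\tilde g(\widetilde H)\|+e^{-R}\right)^{c}.$$

The proof is in Appendix B. The constants do not depend on $k$, on the graphs, on eigenvalue gaps or on the clocks. When the right side is below $p$, the two graphs coincide.

Theorem 1 says that any admissible fit is accurate, but finding a fit is a non-convex problem. We solve it by showing that the rates out of one suitable state determine all the others. Algorithm 1 guesses these few rates, solves a convex program for the rest, and tests the result.

To state it, let

$$K:=\{|\operatorname{Re}\lambda|\le\Lambda,\ |\operatorname{Im}\lambda|\le\omega\},\qquad S:=\{|\operatorname{Im}\lambda|<\pi/b\}.$$

Fix closed rectangles $K\subset K_1\subset K_2\subset K_3\subset K_4\subset S$, symmetric about both axes, each in the interior of the next. Fix a finite set $\mathcal G$ of clock transforms such that every clock transform $g$ has some $g_0\in\mathcal G$ with

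$$g(K_1)\subset g_0(K_2),\qquad g_0(K_3)\subset g(K_4).\tag{1}$$

Such a set exists and depends only on the four constants (Appendix C).

---

**Algorithm 1** Learning a sparse generator with an unknown clock

**input** A matrix $\widehat A$ and an accuracy $\xi\in(0,1/2)$.

**output** An estimate $\widehat H$.

1. Perform Steps 2–4 for every state $o$, every $g_0\in\mathcal G$, and every vector $\mathbf a\in(\xi\mathbb Z\cap[-\Lambda,\Lambda])^k$ with at most $D+1$ nonzero entries.
2. Minimize $\|\phi(\widehat A)\mathbf e_o-\mathbf a\|$ over real polynomials $\phi$ of degree at most $C\log(1/\xi)$ that satisfy $|\phi|\le1+\max_{K_4}|\lambda|$ on $g_0(K_2)$.
3. Form $\widetilde H$ from $\phi(\widehat A)$ by setting off-diagonal entries below $p/2$ to zero. Discard it unless it is admissible with $(\Lambda,p,\omega)$ replaced by $(2\Lambda,\ p/2,\ (\omega+\pi/b)/2)$.
4. Score $\widetilde H$ by the minimum of $\|\tilde g(\widetilde H)-\widehat A\|$ over clocks supported on a uniform grid from $0$ to $b$ with $\lceil b/\xi\rceil$ intervals.
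5. Return the candidate with the lowest score, or the zero matrix if none remains.

---

Both minimizations are convex and need only be solved to accuracy $\xi$.

**Theorem 2.** *Let $H$ be admissible with diameter $R$, and suppose $\|\widehat A-g(H)\|\le\xi$ for some clock transform $g$. Algorithm 1 runs in time $(k/\xi)^C$ and returns $\widehat H$ with*

$$\|\widehat H-H\|\le C(\xi+e^{-R})^c.$$

The proof is in Appendix C. The theorem applies to any estimate of $A$. In particular, it covers a single trajectory observed at unknown i.i.d. gaps, which is the continuous-time version of the unknown-pattern problem in [4].

### 3.2 Hidden Markov Models

We use the generative process of [1] in continuous time, with an unknown clock in place of the geometric distribution. There are $N$ independent sets, each generated as follows.

- Draw an initial distribution $\boldsymbol\pi^{(0)}\sim\mathsf{Dirichlet}(\alpha_0\boldsymbol\pi)$.
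- For $i=1,2,3$, independently:
  - Draw a time $\tau_i$ from the clock.
  - Draw a state indicator vector $\mathbf h_i$ from the distribution $e^{\tau_iQ}\boldsymbol\pi^{(0)}$.
  - Observe $\mathbf x_i=U\mathbf h_i+\boldsymbol\epsilon_i$, where $U\in\mathbb R^{m\times k}$ has rank $k$ and $\boldsymbol\epsilon_i\sim\mathcal N(\mathbf 0,\sigma^2I)$.

The learner knows $k$, $\alpha_0$, the four constants, and whether the chain is reversible. Let $\Theta\ge2$ be an upper bound on $m$, $\alpha_0$, $\sigma$, $\|U\|$, $\|U^\dagger\|$ and $1/\min_i\pi_i$. For an irreversible chain we assume, as in [1], that the $\pi_i$ are distinct, and let $\Theta$ also bound $1/\min_{i\ne j}|\pi_i-\pi_j|$. Reversible chains need no such separation.

**Theorem 3.** *Suppose $H$ is admissible with diameter $R$. Let $\eta\in(0,1)$ and $Ce^{-cR}\le\epsilon<1$. For every clock, if $N\ge(\Theta/(\epsilon\eta))^C$, then a polynomial-time algorithm returns $\widehat U$ and $\widehat Q$ such that, with probability at least $1-\eta$ and after one relabeling of the states,*

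$$\|\widehat U-U\|\le\epsilon,\qquad |\widehat Q_{ij}-Q_{ij}|\le\epsilon\,|Q_{ij}|\quad\text{for all }i,j.$$

*In particular, the transition graph is recovered exactly.*

The proof is in Appendix D. The smallest permitted $\epsilon$ is at most $Ck^{-c}$ for every graph, and is exponentially small in $k$ for the ladder.

## 4 Counterexamples

The next result shows why the residual error and the restrictions appear. In each part the remaining constants are fixed and $R$ can be arbitrarily large.

**Theorem 4.**

*(a) There are two admissible reversible chains of diameter $R$, and two clocks, with the same $T$ and with $\|H-\widetilde H\|\ge e^{-CR\log R}$.*

*(b) If $b\omega=\pi$ is allowed, there are two chains with the same clock, the same $T$, and $\|H-\widetilde H\|\ge1$.*

*(c) If the lower bound $p$ is removed, then for every small $\epsilon$ there are two reversible chains of degree at most four, and two clocks, with $\|H-\widetilde H\|\ge\epsilon$ and $\|g(H)-\tilde g(\widetilde H)\|\le Ce^{-c/\epsilon}$.*

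*(d) If clocks may have exponential tails, there are two admissible reversible chains with the same $T$ and $\|H-\widetilde H\|\ge c$. One of the two clocks is the exponential distribution.*

The proof is in Appendix E. By (a), the dependence on $R$ in Theorem 1 is optimal up to a logarithm in the exponent. Part (d) concerns the continuous analogue of the geometric times of [1]. That distribution is easy to invert when it is known, but the data cannot always distinguish it from other distributions with exponential tails.

## 5 Conclusions

Large sparse Markov and hidden Markov models can be learned from non-sequence data with no parametric model of the missing times. This complements [1], which allows dense chains but fixes the form of the time distribution. Our exponents come from a compactness argument and are not explicit, and Algorithm 1 is designed for its proof rather than for practice. Explicit exponents and a practical algorithm remain open.

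## A Analytic Preliminaries

The numerical range of an admissible $H$ lies in $K$, so $\|(\lambda-H)^{-1}\|\le1/\operatorname{dist}(\lambda,K)$. For each neighborhood $K'$ of $K$ and each $F$ holomorphic on it, Cauchy's formula gives

$$\|F(H)\|\le C_{K'}\sup_{K'}|F|.\tag{2}$$

Fix a state $o$ from which some state is at distance $R$. If $\operatorname{dist}(o,y)=s$ and $\chi$ is a monic polynomial of degree $s$, then only shortest paths contribute to $\chi(H)_{yo}$. Hence

$$\chi(H)_{yo}=(H^s)_{yo}\ge p^s.\tag{3}$$

Since $H+\Lambda I$ has nonnegative entries, for $t\ge0$ we also have

$$e^{tH}\ge e^{-t\Lambda}\big(I+t(H+\Lambda I)\big)\quad\text{entrywise}.\tag{4}$$

The clock transforms form a compact family under locally uniform convergence.

**Lemma 1.** *Every clock transform is injective and has no zero on $S$. For any two of them, $g(S)\cap\tilde g(S)$ is a simply connected domain containing $[1,\infty)$.*

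*Proof.* On the upper half of $S$, both $\operatorname{Im}g$ and $\operatorname{Im}g'$ are positive, because $\sin(ty)>0$ for $0<t\le b$ and $0<y<\pi/b$. Integrating $g'$ along segments shows that $g$ is injective there. The lower half is symmetric, and $g$ is positive and strictly increasing on $\mathbb R$. This proves the first claim.

Fix $v>0$. For $0<y<\pi/b$, the function $x\mapsto\operatorname{Im}g(x+iy)$ increases from $0$ to $\infty$. It equals $v$ at a unique point $x(y)$, which is continuous in $y$. As $y\downarrow0$ we have $x(y)\to\infty$ and $\operatorname{Re}g\ge\cos(by)\,g(x(y))\to\infty$. So $g(S)$ meets the horizontal line at height $v$ in an interval unbounded to the right. The same holds for $v\le0$, and hence for the intersection of two images.

Every compact set can therefore be translated to the right into this open intersection, and the intersection is preserved by such translations. It is thus connected and simply connected. It contains $g([0,\infty))=[1,\infty)$. ∎

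**Lemma 2.** *Let $g,\tilde g$ be transforms of clocks whose supports have maxima $t_*,\tilde t_*$. Every irreducible algebraic curve in $\mathbb C^2$ on which $g(\lambda)=\tilde g(\mu)$ is a line $\mu=\gamma\lambda+\mathrm{const}$, where $\gamma=t_*/\tilde t_*$.*

*Proof.* Neither coordinate is constant on the curve. The ridge property $|g(z)|\le g(\operatorname{Re}z)$, applied to both transforms, shows that on the curve

$$\lambda\in\mathbb R\ \Rightarrow\ g(\lambda)\le\tilde g(\operatorname{Re}\mu),\qquad \mu\in\mathbb R\ \Rightarrow\ \tilde g(\mu)\le g(\operatorname{Re}\lambda).\tag{5}$$

Consider a branch at infinity on which $\lambda$ has a pole, and let $\lambda\to+\infty$ through real values on it. Since $\log g(x)\sim t_*x$ and $\log\tilde g(x)\sim\tilde t_*x$, (5) gives $\operatorname{Re}\mu\ge(\gamma+o(1))\lambda$. So $\mu$ has a pole of at least the same order. By symmetry, the two coordinates have poles of equal order on every branch at infinity. Thus $\mu/\lambda$ tends to some $a\ne0$ with $\operatorname{Re}a\ge\gamma$ and $\operatorname{Re}(1/a)\ge1/\gamma$. These inequalities force $a=\gamma$.

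Let $\mu_1(\lambda),\dots,\mu_\kappa(\lambda)$ be the points of the curve above $\lambda$, with multiplicity, and put $z_i:=\mu_i-\gamma\lambda$. The $z_i$ are locally bounded and are $o(|\lambda|)$ at infinity. Their symmetric polynomials are therefore polynomials in $\lambda$. Moreover, $\sum_i z_i$ is constant and $\sum_i z_i^2$ has degree at most one.

Since $\sum_i z_i$ is constant, (5) gives $g(x)\le\tilde g(\gamma x+C')$ for all real $x$ and some $C'$. By symmetry, $\tilde g(x)\le g(x/\gamma+C'')$. For real $\lambda$ and every $i$, it follows that

$$g(\lambda)\le\tilde g(\operatorname{Re}\mu_i)\le g(\operatorname{Re}\mu_i/\gamma+C'').$$

So the $\operatorname{Re}z_i$ are bounded below on $\mathbb R$. Their sum is constant, so they are bounded. The affine function $\operatorname{Re}\sum_i z_i^2$ is then bounded above on $\mathbb R$, hence constant, so the $\operatorname{Im}z_i$ are bounded too. All symmetric polynomials of the $z_i$ are now bounded on $\mathbb R$ and hence constant. The curve is a union of lines of slope $\gamma$, and it is irreducible. ∎

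By the identity theorem, Lemma 2 applies as soon as $g(\lambda)=\tilde g(\mu)$ holds on one local branch of the curve.

The last lemma is standard; see [14].

**Lemma 3.** *Let $Y$ be a compact subset of a domain $V$. There is a constant $C_Y$ with the following property. If $F$ is holomorphic on $V$, $|F|\le1$, and $\max_Y|F|\ge e^{-\theta}$ with $\theta\ge1$, then $F=\chi\Psi$, where $\chi$ is a monic polynomial of degree at most $C_Y\theta$, and $\Psi$ is holomorphic with $|\Psi|\ge e^{-C_Y\theta}$ on $Y$. Consequently, for $\beta\in(0,1)$, we have $|F|\ge e^{-C_{Y,\beta}\theta}$ on $Y$ outside discs whose radii sum to at most $\beta$.*

*Proof.* Choose smooth domains $Y\subset V_1\Subset V_2\Subset V$. By the Poisson–Jensen formula on $V_2$, the function $F$ has $O(\theta)$ zeros in $V_1$. Let $\chi$ have exactly these zeros. Then $\log|\Psi|\le O(\theta)$ on $V_2$ by the maximum principle, and $\log|\Psi|\ge-O(\theta)$ at some point of $Y$. Harnack's inequality on $V_1$ extends this lower bound to $Y$. The last claim follows from Cartan's lemma: a monic polynomial of degree $d$ has modulus at least $(\beta/2e)^d$ outside discs whose radii sum to at most $\beta$. ∎

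## B Proof of Theorem 1

Write $\varepsilon:=\|H-\widetilde H\|$, $\widetilde A:=\tilde g(\widetilde H)$ and $\delta:=\|A-\widetilde A\|$. If the theorem is false, then for every $n$ there is an instance with

$$\varepsilon>n\,(\delta+e^{-R})^{1/n^2}.$$

We suppress the index $n$. Limits and $O(\cdot)$ refer to $n\to\infty$, all claims are for large $n$, and we pass to subsequences freely. The size $k$ may vary with $n$.

Put $\ell:=\lfloor n\log(n/\varepsilon)\rfloor$. Since $\varepsilon\le2\Lambda$, we have $\ell\to\infty$. Also $\ell\le R$, and

$$e^{a\ell}\delta\to0,\qquad e^{-a\ell}/\varepsilon\to0\qquad\text{for every fixed }a>0.\tag{6}$$

We may assume that $g\to g_\infty$ and $\tilde g\to\tilde g_\infty$, where the limits are clock transforms.

Distances always refer to the graph of $H$. If $j\to i$ is an edge of $\widetilde H$, then $\widetilde A_{ij}\ge pe^{-b\Lambda}$ by (4). On the other hand, $|A_{ij}|\le\sum_{t\ge\operatorname{dist}(j,i)}(b\Lambda)^t/t!$. Since $\delta\to0$, there is a fixed integer $r\ge1$ such that

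$$\widetilde H_{ij}\ne0\ \Rightarrow\ \operatorname{dist}(j,i)\le r.\tag{7}$$

### B.1 The transfer function

Define

$$\Omega:=\{\lambda\in S:\ g_\infty(\lambda)\in\tilde g_\infty(S)\},\qquad J:=g_\infty(K)\cap\tilde g_\infty(K),\qquad K_*:=K\cap g_\infty^{-1}(J).$$

By Lemma 1, $\Omega$ is a simply connected domain containing $[0,\infty)$ and the compact set $K_*$. Let

$$f:=(\tilde g|_S)^{-1}\circ g.$$

By Rouché's theorem, $f$ is eventually defined on each compact subset of $\Omega$ and converges there to $f_\infty:=(\tilde g_\infty|_S)^{-1}\circ g_\infty$. Both clocks have mean one, so $f(0)=0$ and $f'(0)=1$.

By (2), the resolvent of $A$ is locally $O(1)$ outside $g_\infty(K)$, and that of $\widetilde A$ is locally $O(1)$ outside $\tilde g_\infty(K)$. Since $\delta\to0$, both are locally $O(1)$ outside $J$. Apply $(\tilde g|_S)^{-1}$ to both matrices, using a fixed contour around $J$ in $g_\infty(\Omega)$. The resolvent identity gives

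$$\|\widetilde H-f(H)\|=O(\delta),\qquad\text{and hence}\qquad\|H\widetilde H-\widetilde HH\|=O(\delta).\tag{8}$$

We use the divided difference

$$g[\lambda,H]:=\mathbb E\int_0^\tau e^{(\tau-t)\lambda}e^{tH}\,dt,\qquad(\lambda-H)\,g[\lambda,H]=g(\lambda)-A.$$

Near any point of $K\setminus K_*$ we have $(\lambda-H)^{-1}=g[\lambda,H](g(\lambda)-A)^{-1}=O(1)$. So the resolvent of $H$ is locally $O(1)$ outside $K_*$.

Let $\psi$ map $\Omega$ conformally onto the unit disc, and put $\Omega_s:=\{|\psi|\le s\}$. Fix $s<1$ such that $K_*$ lies in the interior of $\Omega_s$. Cauchy's formula gives a constant $C_1$, independent of $n$, such that for $F$ holomorphic near $\Omega_s$,

$$\|F(H)\|\le C_1\max_{\Omega_s}|F|.\tag{9}$$

Call a complex polynomial $q(\lambda,\mu)=\sum q_{ij}\lambda^i\mu^j$ *normalized* if $\max|q_{ij}|=1$. Write

$$q(H,\widetilde H):=\sum q_{ij}H^i\widetilde H^j,\qquad\Phi_q(\lambda):=q(\lambda,f(\lambda)).$$

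For normalized $q$ of fixed degree, (8) and (9) give

$$\|q(H,\widetilde H)\|\le C_1\max_{\Omega_s}|\Phi_q|+O(\delta).\tag{10}$$

### B.2 A growth bound from sparsity

The main step reverses (10), on sets that may be much larger than $\Omega_s$.

**Lemma 4.** *Let $V\supset\Omega$ be a domain. Suppose that on each relatively compact subdomain of $V$, the function $f$ eventually extends holomorphically, is $O(1)$, and satisfies $\tilde g\circ f=g$. For each compact $X\subset V$ there is a constant $B$ such that, for every fixed $d\ge1$, all large $n$, and all normalized $q$ of degree at most $d$,*

$$\max_X|\Phi_q|\le B^d\,\|q(H,\widetilde H)\|+e^{-\ell}.$$

*Proof.* For $\lambda\in V\setminus\Omega_s$, put $\mu:=f(\lambda)$ and

$$\mathbf v(\lambda):=\tilde g[\mu,\widetilde H]\,(\lambda-H)^{-1}\mathbf e_o.$$

This vector is holomorphic and locally $O(1)$. From (8) and $\tilde g(\mu)=g(\lambda)$ we obtain

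$$(\lambda-H)\mathbf v=\tilde g[\mu,\widetilde H]\mathbf e_o+O(\delta),\qquad(\mu-\widetilde H)\mathbf v=g[\lambda,H]\mathbf e_o+O(\delta).\tag{11}$$

We show that $\mathbf v$ is nearly a common eigenvector in a norm that emphasizes states far from $o$.

*A distant coordinate.* Choose $y$ with $\operatorname{dist}(o,y)=\ell$, and fix a real $\lambda_*>\Lambda$ outside $\Omega_s$. At $\lambda_*$ we have $\mu\ge0$, so (4) gives $\tilde g[\mu,\widetilde H]\ge e^{-b\Lambda}I$ entrywise. Expanding $(\lambda_*-H)^{-1}$ in powers of the nonnegative matrix $H+\Lambda I$ yields

$$v_y(\lambda_*)\ge e^{-b\Lambda}p^\ell(\lambda_*+\Lambda)^{-\ell-1}.$$

Fix $s<s_1<s_2<1$. Cover $X$ by $\Omega_{s_1}$ and finitely many discs whose closed doubles lie in the connected set $V\setminus\Omega_s$. Let $Y$ consist of these doubles, the ring $\{s_1\le|\psi|\le s_2\}$, and $\lambda_*$. Apply Lemma 3 to a constant multiple of $v_y$, on a fixed relatively compact subdomain of $V\setminus\Omega_s$ containing $Y$.

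For a small fixed $\beta$, the exceptional discs miss some level curve of $|\psi|$ in the ring. They also miss some circle between each covering disc and its double. So $X$ is enclosed by Jordan curves in $Y$, with interiors in $V$, on which

$$|v_y|\ge e^{-a\ell}.\tag{12}$$

The constant $a>0$ is independent of $n$ and $d$. By the maximum principle, it suffices to bound $\Phi_q$ on these curves.

*The weighted norm.* Let $h(i):=\min(\operatorname{dist}(o,i),\ell)$, $\rho:=e^{a+2}$ and $W:=\mathsf{diag}(\rho^{h(i)})$. For a matrix $M$, let $M^{(t)}$ keep the entries with $h(i)-h(j)=t$. It is a Fourier coefficient of the family of unitary conjugates of $M$ by $\mathsf{diag}(z^{h(i)})$, $|z|=1$, so $\|M^{(t)}\|\le\|M\|$. If $M^{(t)}=0$ for $t>t_0$, then

$$\|WMW^{-1}\|=\Big\|\sum_{t\le t_0}\rho^tM^{(t)}\Big\|\le2\rho^{t_0}\|M\|.\tag{13}$$

By (7), this applies to $H$ and $\widetilde H$ with $t_0=r$, and to $q(H,\widetilde H)$ with $t_0=rd$.

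Thus $WHW^{-1}$ and $W\widetilde HW^{-1}$ are $O(1)$, and so are the conjugates of the divided differences in (11). We also have $W\mathbf e_o=\mathbf e_o$, and $\|W\|\delta\to0$ by (6). Both right sides of (11) therefore remain $O(1)$ after multiplication by $W$. The identity

$$H^i\widetilde H^j-\lambda^i\mu^j=H^i(\widetilde H^j-\mu^j)+\mu^j(H^i-\lambda^i)$$

now gives $\|W(q(H,\widetilde H)-\Phi_q(\lambda))\mathbf v\|=O(1)$. Hence, by (13),

$$|\Phi_q(\lambda)|\le2\rho^{rd}\,\|q(H,\widetilde H)\|+O(1)/\|W\mathbf v\|.$$

By (12), $\|W\mathbf v\|\ge\rho^\ell e^{-a\ell}=e^{2\ell}$. Take $B=2\rho^r$. ∎

### B.3 The limiting clocks agree

Fix $s'\in(s,1)$, and let $B$ be the constant of Lemma 4 for $V=\Omega$ and $X=\Omega_{s'}$. Fix an even $d$ so large that

$$C_1B^d(s/s')^{d^2/2}\le\tfrac12.$$

A polynomial of degree at most $d$ in two variables has more than $d^2/2$ coefficients. For each $n$ we can therefore choose a normalized $q$ such that $\Phi_q$ vanishes to order at least $d^2/2$ at $\psi^{-1}(0)$. By (10), the Schwarz lemma and Lemma 4,

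$$\|q(H,\widetilde H)\|\le C_1(s/s')^{d^2/2}\big(B^d\|q(H,\widetilde H)\|+e^{-\ell}\big)+O(\delta).$$

So $\|q(H,\widetilde H)\|=O(e^{-\ell})$. A second application of Lemma 4 gives

$$q(\lambda,f(\lambda))=O(e^{-\ell})\tag{14}$$

locally uniformly on every domain $V$ to which that lemma applies.

We may assume that $q\to q_\infty\ne0$. Then $q_\infty(\lambda,f_\infty(\lambda))=0$ on $\Omega$. By Lemma 2, $f_\infty$ is affine. Since $f_\infty(0)=0$ and $f_\infty'(0)=1$, it is the identity. Consequently

$$g_\infty=\tilde g_\infty,\qquad\Omega=S,\qquad q_\infty(\lambda,\lambda)=0,$$

and $\varepsilon\to0$ by (8) and (9).

### B.4 The rescaled difference

Now let $V:=\{\lambda\in\mathbb C:g_\infty'(\lambda)\ne0\}$, which contains $S$. For $\lambda$ in a compact subset of $V$, the equation $\tilde g(\mu)=g(\lambda)$ eventually has a unique root near $\lambda$. This root extends $f$ and converges to the identity, so Lemma 4 and (14) apply on $V$. Put

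$$u(\lambda):=\frac{f(\lambda)-\lambda}{\varepsilon}.$$

Lemma 4 for the polynomial $\mu-\lambda$, together with (6), shows that $u$ is locally $O(1)$. We may assume that $u\to u_\infty$ locally uniformly on $V$. Then $u_\infty(0)=u_\infty'(0)=0$, and by (6), (8) and (9),

$$\Big\|\frac{\widetilde H-H}{\varepsilon}-u_\infty(H)\Big\|\to0.\tag{15}$$

The first matrix has norm one, so $u_\infty\not\equiv0$.

The polynomial $(\lambda,w)\mapsto q(\lambda,\lambda+\varepsilon w)$ has a coefficient of modulus at least a constant times $\varepsilon^d$. Normalize it and pass to a limit. By (6) and (14), the limit is a nonzero polynomial that vanishes at $(\lambda,u_\infty(\lambda))$. Thus $u_\infty$ is algebraic.

**Lemma 5.** *The function $u_\infty$ extends to an entire function.*

*Proof.* Let $\lambda_0$ be a critical point of $g_\infty$. On a small disc $E'$ around it, write $g_\infty=g_\infty(\lambda_0)+\zeta^\kappa$, where $\zeta$ is a conformal coordinate and $\kappa\ge2$. For $\lambda$ in a smaller closed disc $E$ centered at $\lambda_0$, the equation $\tilde g(\mu)=g(\lambda)$ eventually has exactly $\kappa$ roots $\mu_1,\dots,\mu_\kappa$ in $E'$. Their symmetric polynomials are holomorphic in $\lambda$ and converge as $n\to\infty$. This applies to

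$$F_0:=\sum_i\prod_{j\ne i}q(\lambda,\mu_j),\qquad F_1:=\sum_i\mu_i\prod_{j\ne i}q(\lambda,\mu_j).$$

The limiting roots are $\zeta^{-1}(z\,\zeta(\lambda))$ with $z^\kappa=1$. Since $q_\infty(\lambda,\lambda)=0$,

$$F_0\to\prod_{z^\kappa=1,\ z\ne1}q_\infty\big(\lambda,\zeta^{-1}(z\,\zeta(\lambda))\big).$$

No factor vanishes identically. Otherwise Lemma 2, applied to two copies of $g_\infty$, would make that root a line of slope one, whereas its slope at $\lambda_0$ is $z$.

Shrink $E$ so that this limit has no zero in $E\setminus\{\lambda_0\}$, and let $M\ge0$ be its order at $\lambda_0$. Then $F_0$ has $M$ zeros in $E$, all tending to $\lambda_0$. Moreover, $|F_0(\lambda)|$ is at least a constant times the product of the distances from $\lambda$ to these zeros.

On $\partial E$ one of the roots is $f(\lambda)$, and every nonzero term of $F_1-fF_0$ contains the factor $q(\lambda,f(\lambda))$. By (14),

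$$F_1-fF_0=O(e^{-\ell})\quad\text{on }\partial E.\tag{16}$$

The holomorphic function $\prod_i(F_1-\mu_iF_0)$ is therefore $O(e^{-\ell})$ on $\partial E$, and hence on $E$.

Put $\beta:=e^{-\ell/(\kappa(M+1))}$. Outside the open discs of radius $\beta$ around the zeros of $F_0$, the quantity $|F_0|^\kappa$ is at least a constant times $e^{-\ell}$. There $\prod_i(F_1/F_0-\mu_i)=O(1)$, so $F_1/F_0=O(1)$.

Use (16) to replace $f$ by $F_1/F_0$, and move the contour to the boundary of the union of these discs. That boundary has length $O(\beta)$, so for each integer $t\ge0$,

$$\oint_{\partial E}(\lambda-\lambda_0)^t\,\big(f(\lambda)-\lambda\big)\,d\lambda=O(\beta).$$

By (6), $\beta/\varepsilon\to0$. So all negative Laurent coefficients of $u_\infty$ at $\lambda_0$ vanish. ∎

An entire algebraic function is a polynomial. Since $u_\infty$ is nonzero and vanishes to second order at $0$, its degree $d_0$ is at least two.

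Choose $y$ with $\operatorname{dist}(o,y)=d_0$. By (3), $|u_\infty(H)_{yo}|$ is bounded away from zero. But $H_{yo}=0$, while $\widetilde H_{yo}$ is either zero or at least $p$. Since $\varepsilon\to0$, it is zero. This contradicts (15) and proves Theorem 1. ∎

## C Proof of Theorem 2

We first show that one column controls an analytic function of $H$.

**Lemma 6.** *If $F$ is holomorphic near $K_1$ and $|F|\le1$ on $K_1$, then*

$$\|F(H)\|\le C\big(\|F(H)\mathbf e_o\|+e^{-R}\big)^c.$$

*Proof.* Assume $F\not\equiv0$. Let $Y$ be a fixed rectangle strictly between $K$ and $K_1$, and put $\theta:=1-\log\max_Y|F|$. Write $F=\chi\Psi$ as in Lemma 3. If $\deg\chi\le R$, then (3) and (2) give

$$p^{C\theta}\le\|\chi(H)\mathbf e_o\|=\|\Psi(H)^{-1}F(H)\mathbf e_o\|\le e^{C\theta}\|F(H)\mathbf e_o\|.$$

Otherwise $e^{-R}\ge e^{-C\theta}$. In both cases $\|F(H)\mathbf e_o\|+e^{-R}\ge e^{-C\theta}$, after enlarging $C$. Finally, $\|F(H)\|\le Ce^{-\theta}$ by (2). ∎

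*The set $\mathcal G$.* For a given $g_0$, Lemma 1 and Rouché's theorem show that (1) holds for all $g$ near $g_0$. Compactness gives a finite $\mathcal G$.

*Running time.* Step 1 has $(k/\xi)^C$ choices. In Step 2, the set $g_0(K_2)$ is bounded and contains a disc. The feasible coefficient vectors therefore form a convex body between balls of radii $\xi^C$ and $\xi^{-C}$, and the constraint can be checked to the required accuracy on $\xi^{-C}$ points. Step 4 is a semidefinite program of polynomial size over a bounded set. Both can be solved in polynomial time.

*A good candidate.* We may assume that $\xi+e^{-R}$ is below a small constant, since the output always has norm at most $2\Lambda$. Consider the iteration in which $o$ is the state fixed in Appendix A, $g_0$ satisfies (1), and $\mathbf a$ is $H\mathbf e_o$ rounded toward zero.

Every feasible $\phi$ is bounded by $C$ on $g(K_1)$. By (2), injectivity and compactness, the resolvent of $A$ is bounded by $C$ on the contour $g(\partial K_1)$. Cauchy's formula then gives

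$$\|\phi(\widehat A)-\phi(A)\|\le C\xi\quad\text{for every feasible }\phi.\tag{17}$$

By (1), $(g|_S)^{-1}$ is holomorphic and bounded by $\max_{K_4}|\lambda|$ on $g_0(K_3)$. The Bernstein–Walsh theorem [15] states that functions holomorphic and uniformly bounded on a fixed neighborhood of a closed Jordan domain can be approximated on that domain by polynomials, with error decaying geometrically in the degree. So some feasible polynomial is within $\xi$ of $(g|_S)^{-1}$ on $g_0(K_2)$; its coefficients can be taken real by symmetry. By (2) and (17), its objective value in Step 2 is at most $C\xi$.

For the polynomial $\phi$ actually found, $F:=\phi\circ g-\mathrm{id}$ is thus bounded by $C$ on $K_1$ and satisfies $\|F(H)\mathbf e_o\|\le C\xi$. Lemma 6 and (17) give

$$\|\phi(\widehat A)-H\|\le\xi_1:=C(\xi+e^{-R})^c.$$

Thresholding therefore recovers the graph of $H$. The matrix $\widetilde H-H$ has at most $D+1$ nonzero entries in each row and column, so its norm is at most $(D+1)\xi_1$. This candidate survives Step 3. Rounding the true time randomly to its two neighboring grid points, preserving its mean, shows that the candidate's score is at most $C\xi_1$.

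*The output.* The winning candidate also has score at most $C\xi_1$. So $\|\tilde g(\widehat H)-g(H)\|\le C\xi_1$ for some clock. Theorem 1, with the constants of Step 3, completes the proof. ∎

## D Proof of Theorem 3

Theorem 3 of [1] gives explicit polynomial expressions in $\alpha_0$, $\sigma^2$ and the moments of $(\mathbf x_1,\mathbf x_2,\mathbf x_3)$ of order at most three, whose values are

$$M_d=\sum_i\pi_iU_i^{\otimes d},\qquad M_d'=\sum_i\pi_i(UT)_i^{\otimes d},\qquad d=2,3.$$

Its proof uses the time distribution only through two facts: $T\boldsymbol\pi=\boldsymbol\pi$, and the states are independent with law $T\boldsymbol\pi^{(0)}$ given $\boldsymbol\pi^{(0)}$. Both hold here. Also, $\sigma^2$ is the smallest eigenvalue of the covariance of $\mathbf x_1$, because the covariance of $U\mathbf h_1$ has rank less than $m$.

The Gaussian noise makes all moments of order at most six polynomially bounded in $\Theta$. By the inequalities of Chebyshev and Weyl, the plug-in estimates of the four tensors have error at most $\Theta^C/\sqrt{N\eta}$ with probability at least $1-\eta/2$.

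Lemma 1, compactness and (2) give $\|A^{-1}\|\le C$. Hence $\|(UT)^\dagger\|\le\Theta^C$, and Fact 1 applies to both pairs of tensors. We use failure probability $\eta/4$ for each. The first pair yields $U$ and $\boldsymbol\pi$, and fixes the labels. We then estimate $A$ in one of two ways.

- If the chain is irreversible, the second pair yields the columns of $UT$ with their weights. As in [1], sorting the weights matches them with the columns of $U$. Then $A=\Delta^{-1}U^\dagger(UT)\Delta$.
- If the chain is reversible, $A$ is symmetric with eigenvalues at least $e^{-b\Lambda}$. It is the positive definite square root of $\Delta^{-1}U^\dagger M_2'(U^\dagger)^\top\Delta^{-1}=AA^\top$.

These operations magnify sufficiently small errors by at most $\Theta^C$. So with $N\ge\Theta^C/(\xi^2\eta)$ we obtain $A$ and $U$ to error $\xi$, and each $\pi_i$ to relative error $\xi$.

Take $\xi=(\epsilon/2)^{C}$ with $C$ large, and run Algorithm 1. By Theorem 2 and the lower bound on $\epsilon$, we have $\|\widehat H-H\|\le p\epsilon/4$. Nonzero off-diagonal entries of $\widehat H$ are at least $p/2$. So the two graphs coincide, and each edge weight has relative error at most $\epsilon/4$. Set $\widehat Q_{ij}:=\widehat H_{ij}\sqrt{\hat\pi_i/\hat\pi_j}$ for $i\ne j$, and choose the diagonal so that the columns sum to zero. Every entry then has relative error at most $\epsilon$. ∎

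## E Proof of Theorem 4

In (a)–(c) the stationary distribution is uniform, so $H=Q$.

**(a)** The eigenvalues of $L_R$ are $\lambda_i=-4\sin^2(\pi i/2R)$ for $0\le i<R$, with gaps at least $c/R^2$. The ladder $Q_a$ has diameter $R$ and eigenvalues $\lambda_i$ and $\lambda_i-2a$. Its eigenvectors do not depend on $a$.

Give $Q_3$ the uniform clock on $[0,2]$, with transform $g$. We construct a clock for $Q_{3+\epsilon}$. Let $\varphi(t):=(t(2-t))^{2R}$ and $\hat\varphi(\lambda):=\int_0^2e^{\lambda t}\varphi(t)\,dt$, and put $\mu_i:=\lambda_i-6-2\epsilon$. Let $\chi$ be the real polynomial of degree at most $2R$ with

$$\chi(\lambda_i)=0,\qquad\chi'(0)=0,\qquad\chi(\mu_i)=\frac{g(\lambda_i-6)-g(\mu_i)}{\hat\varphi(\mu_i)}.$$

Since $\hat\varphi(\mu_i)\ge e^{-CR}$, Lagrange's formula bounds its coefficients by $\epsilon R^{CR}$. The first $2R$ derivatives of $\varphi$ are bounded by $R^{CR}$. So for $\epsilon=R^{-C'R}$ with $C'$ large, the function $\frac12+\chi(-d/dt)\varphi$ is positive on $[0,2]$.

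Integration by parts shows that its transform is $\tilde g=g+\chi\hat\varphi$. It has mass and mean one because $\chi(0)=\chi'(0)=0$. By construction, $\tilde g(Q_{3+\epsilon})=g(Q_3)$.

**(b)** This is the classical aliasing of a three-cycle [16]. Let $Z$ be the cyclic shift on three states and $G:=(2\pi/\sqrt3)(Z-I)$. Its nonzero eigenvalues are $-\sqrt3\pi\pm i\pi$, so $e^G=e^{G^\top}$ and $\|G-G^\top\|=2\pi$. Take $\tau=b=1$, $Q=L_R\otimes I+I\otimes G$ and $\widetilde Q=Q^\top$.

**(c)** Take $Q=L_R$ and $\widetilde Q=Q+\epsilon Q^2$, which is a generator for $\epsilon<1/4$. Give $\widetilde Q$ the constant time one. If $X\sim\mathcal N(0,2\epsilon)$, then $e^{\widetilde Q}=\mathbb E[e^{(1+X)Q}]$. Give $Q$ the clock $1+X$ conditioned on $|X|\le1$. The spectrum of $Q$ lies in $[-4,0]$, so this conditioning changes the expectation by at most $Ce^{-c/\epsilon}$.

**(d)** Let $F$ be the adjacency matrix of a path on four vertices, $\mathbf u:=\mathbf e_1$ and $\mathbf v:=\mathbf e_4+\alpha\mathbf e_1$. Then

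$$\mathbf u^\top(\lambda-F)^{-1}\mathbf v=\frac{1+\alpha(\lambda^3-2\lambda)}{\det(\lambda-F)}.$$

For small $\alpha>0$ this has a nonreal zero $\lambda_0\sim\alpha^{-1/3}e^{i\pi/3}$ with real part above $7$. Perturb $F$, $\mathbf u$ and $\mathbf v$ slightly so that all their entries are positive, $F$ remains symmetric, and such a zero persists.

Let $Z$ now be the shift on a long cycle, and define

$$B:=I\otimes F+Z\otimes\mathbf u\mathbf v^\top+Z^\top\otimes\mathbf v\mathbf u^\top.$$

Its Fourier blocks are $B(z)=F+z\mathbf u\mathbf v^\top+z^{-1}\mathbf v\mathbf u^\top$ with $|z|=1$. Writing $G:=(\lambda_0-F)^{-1}$, we have $\mathbf u^\top G\mathbf v=0$, and so

$$\det(\lambda_0-B(z))=\det(\lambda_0-F)\,\big(1-(\mathbf u^\top G\mathbf u)(\mathbf v^\top G\mathbf v)\big).$$

This is independent of $z$, and is nonzero because $B(z)$ is Hermitian. The cofactors involve only $z^{-1}$, $1$ and $z$, because both perturbations of $F$ have rank one. Hence $(\lambda_0-B)^{-1}$ is supported on the three cyclic block diagonals, where every entry of $B$ is positive.

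The Perron eigenvalue $\beta\le5$ of $B$ does not depend on the length of the cycle. Let $\mathbf w$ be its positive eigenvector. Put $H:=B-\beta I$, $z_0:=\lambda_0-\beta$, and

$$f(\lambda):=\lambda+\frac{\epsilon\lambda^2}{(\lambda-z_0)(\lambda-\bar z_0)},\qquad\widetilde H:=f(H).$$

For a small fixed $\epsilon$, partial fractions show that $\widetilde H$ has the same graph as $H$, with edge weights bounded below. Both matrices are symmetric and annihilate $\mathbf w$. Conjugation by $\mathsf{diag}(\mathbf w)$ turns them into reversible generators with the same stationary distribution. Moreover, $\|H-\widetilde H\|\ge c$, because the block $B(1)$ occurs for every length.

Give $\widetilde H$ the exponential clock, with $\tilde g(\mu)=1/(1-\mu)$, and let

$$g(\lambda):=\frac1{1-f(\lambda)}=\sum_{i=1}^3\frac{c_i}{r_i-\lambda}.$$

As $\epsilon\to0$, we have $(r_1,r_2,r_3)\to(1,z_0,\bar z_0)$ and $(c_1,c_2,c_3)\to(1,0,0)$. Since $\operatorname{Re}z_0>1$, the function $\sum_i c_ie^{-r_it}$ is positive on $[0,\infty)$ for small $\epsilon$. It has transform $g$, an exponential tail, and mass and mean one. Finally, $g(H)=\tilde g(\widetilde H)$. ∎
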